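# How Much Do Model Updates Help Membership Inference with 0/1 Loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagielski, Wu, Oprea, Ullman and Geambasu proved that a single model update gives no extra accuracy to a membership inference (MI) attacker who sees only 0/1 losses. We extend their theorem to any number $k$ of updates and any number $m$ of score values. The advantage from the whole sequence of models is at most $m^k-1$ times the best advantage from one model, and this factor is attained for all $m$ and $k$. Their case $m=2$, $k=1$ is the only one in which the factor is $1$. We then determine the gain for linear classifiers retrained with a smooth strongly convex loss, such as regularized logistic regression. In a large-sample limit with equal updates, $L$ models on each side of the target's insertion multiply the optimal 0/1-loss advantage by $\frac1\pi\ln L+O(1)$, whatever the learner. A simple attack comparing two streak lengths is optimal up to the additive constant, and its gain is exactly a Landau constant.

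## 1 Introduction

A deployed classifier is retrained as data arrives, and anyone who queries it over time sees several versions of it. Jagielski et al. [7] showed that comparing confidence scores across versions strengthens MI attacks. Their main theorem says that binary scores do not allow this. Under two natural assumptions, the best attack on the 0/1 losses of an original and an updated model is the *gap attack*, which declares a point a member when the updated model classifies it correctly.

That theorem concerns one update. A second update can change the conclusion completely.

**Example 1.1.** Record whether each of three successive models is correct on a target. One third of the population has record $010$ if included in the first update, and $001$ otherwise. The remaining two thirds have record $101$ if included, and $100$ otherwise. The initial model treats members and nonmembers alike. Given the same past, a member is always at least as likely as a nonmember to be classified correctly. No single bit allows accuracy above $2/3$, yet the three bits determine membership.

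This paper determines how large such gains can be, both in the worst case and for standard learners.

1. For $k$ updates and $m$-valued scores, we find the exact worst-case advantage in terms of the standalone advantages (Theorem 4.1). This contains the theorem of [7].
2. For strongly convex retraining with large equal updates, the optimal gain from 0/1 losses is $\frac1\pi\ln L+O(1)$, and an explicit attack achieves it. For a target in the first update we find the gain exactly. It is $1$ after one update and $5/4$ after two, and it tends to $2$ (Theorem 4.2).
3. With unequal updates, the largest possible gain for the same learners is the number of models trained on the target (Theorem 4.2).
4. For the mean classifier on Gaussian data, the logarithmic law holds for every update size, with an error that is uniform in that size and in the dimension (Theorem 4.3).

## 2 Related Work

Yeom et al. [13] related MI advantage to the generalization gap. Choquette-Choo et al. [2] beat the gap attack using labels alone, by querying perturbed copies of the target. Our attacker queries only the target, once per model.

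**Membership Inference with Model Updates.** The closest result is the 0/1-loss theorem in Section 4.2 of [7], whose setting and assumptions we build on. Michel, Basu and Kaufmann [10] derive the optimal attack on a sequence of exactly observed Gaussian running means. They prove an *isolation property*: if the insertion time is known, only the two releases around it matter. Theorem 4.3 shows that this fails by an unbounded factor when the same means are seen only through correctness bits.

Fu et al. [4] learn attacks on sequences of confidence scores, and evaluate label-only outputs as a defense empirically. Huang et al. [6] study several models trained on one dataset and show that an additional model cannot reduce the optimal advantage. We know of no earlier sharp bound on the gain from a sequence of coarse scores.

**Composition.** Composition theorems for differential privacy [8] and perturbation bounds for processes [1] assume that each release leaks little *conditionally on the past*. We are given only the leakage of each model by itself. The first step in our proof of Theorem 4.1 is the standard hybrid argument behind such perturbation bounds.

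**Random Walks.** Our analysis of retraining uses influence functions [5], a pivotal-bit calculation in the spirit of the Margulis–Russo formula [11], and Sparre Andersen's theorem [12]. The resulting constants were introduced by Landau [9] in complex analysis; see also [3].

## 3 MI with Coarse Scores

### 3.1 Background

Write
$$q_j=4^{-j}\binom{2j}{j},\qquad G_n=\sum_{j=0}^n q_j^2 .$$
The $G_n$ are the *Landau constants*. Stirling's formula gives $q_j^2=1/(\pi j)+O(j^{-2})$, so $G_{L-1}=\frac1\pi\ln L+O(1)$. We write $\ln_+x=\max(\ln x,0)$.

We use two classical facts. First, for a random walk with i.i.d. symmetric atomless steps, the first $j$ partial sums are all positive with probability $q_j$ [12]. Second, the time at which Brownian motion started at $x>0$ first hits zero is distributed as $x^2/Z^2$, with $Z$ standard normal. Its density is
$$h_x(u)=\frac{x}{\sqrt{2\pi u^3}}\,e^{-x^2/(2u)}.$$

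### 3.2 Threat Model

A learner receives independent i.i.d. datasets $D_0,\dots,D_k$ of sizes $n_0,\dots,n_k$. It releases models $f_0,\dots,f_k$, where $f_t$ depends on $D_0,\dots,D_t$. The attacker tests membership in a specified update $D_a$, where $1\le a\le k$. The target is either a random element of $D_a$ (IN) or a fresh sample (OUT).

The attacker sees $S=(S_0,\dots,S_k)$, where $S_t\in\{0,\dots,m-1\}$ is the score of $f_t$ on the target and larger scores mean better fit. For 0/1 loss, $m=2$ and $S_t=1$ means that $f_t$ is correct.

### 3.3 Formalization of the Gain from Updates

Let $P$ and $Q$ be the laws of $S$ under IN and OUT. An attack $\varphi$ answers IN with probability $\varphi(S)$. Its *advantage* is
$$\mathrm{Adv}(\varphi)=\mathbb E_P\varphi-\mathbb E_Q\varphi,$$
and its accuracy is $(1+\mathrm{Adv}(\varphi))/2$. The optimal advantage is the total variation distance $\Delta=\mathrm{TV}(P,Q)$. Let $\gamma_t$ be the optimal advantage from $S_t$ alone, and let $\gamma=\max_t\gamma_t$.

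**Assumptions for general learners.**

- **(A1)** $S_0$ has the same law under $P$ and $Q$.
- **(A2)** For all $t\ge1$, all $j$, and every history $h=(S_0,\dots,S_{t-1})$ possible under both laws, $P(S_t\ge j\mid h)\ge Q(S_t\ge j\mid h)$.

For $m=2$ and $k=1$, these are the assumptions of [7] with strict inequalities relaxed. The theorem of [7] states that then $\Delta=\gamma_1$.

**Regular learners.** Represent a labeled example $(x,y)\in\mathbb R^d\times\{\pm1\}$ by $z=yx$. A linear classifier $w$ is correct on it when $\langle w,z\rangle>0$. Let $w_t$ minimize $\sum_{z\in D_0\cup\dots\cup D_t}\ell(w,z)$, and let $w_*$ minimize $\mathbb E\,\ell(w,z)$. With derivatives taken in $w$, put
$$H=\mathbb E\nabla^2\ell(w_*,z),\qquad \psi(z)=-H^{-1}\nabla\ell(w_*,z).$$
We call the learner *regular* if the following hold.

- $z$ has a continuous, compactly supported density $p$.
- $\nabla\ell$ and $\nabla^2\ell$ are jointly continuous, and $\nabla^2\ell\succeq\lambda I$ for some $\lambda>0$.
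- $w_*\ne0$, the covariance of $\psi(z)$ is nonsingular, and $\Gamma:=\int_{w_*^\perp}\langle\zeta,\psi(\zeta)\rangle\,p(\zeta)\,d\zeta>0$.

The condition $\Gamma>0$ says that the generalization gap is positive to first order.

For example, let $d\ge2$ and let $p$ also be positive at the origin and radially symmetric about some $\mu\neq0$. Then the mean classifier, $\ell=\frac12\|w-z\|^2$, is regular. So is logistic regression, $\ell=\ln(1+e^{-\langle w,z\rangle})+\frac\lambda2\|w\|^2$. In both cases $w_*$ is a nonzero multiple of $\mu$, so $p$ is even on $w_*^\perp$. On that hyperplane $\langle\zeta,\psi(\zeta)\rangle$ is a positive definite quadratic form plus a linear term, which gives $\Gamma>0$. Finally, no nonzero linear functional of $\psi$ is constant on an open set.

## 4 Attack Algorithms

### 4.1 Multiple Update Attacks

We give two attacks on 0/1 losses. Neither needs shadow models or a threshold. Let $L=\min(a,\,k-a+1)$, so that at least $L$ models lie on each side of the insertion.

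**RunDiff attack.** Let $U$ be the length of the constant run at the start of $S_{a-1},S_{a-2},\dots$. Let $V$ be the length of the constant run at the start of $S_a,S_{a+1},\dots$. Cap both at $L$. If $S_{a-1}=S_a$ and $V<U$, output $1-S_a$. Otherwise output $S_a$. An output of $1$ means IN.

The reason for this rule is that inserting the target tends to prolong a streak of correct answers and to shorten a streak of errors.

**AllAny attack.** This attack is for $a=1$. If $f_0$ is correct, answer IN when all later models are correct. If $f_0$ is wrong, answer IN when any later model is correct.

### 4.2 Analytical Justification

**The worst case.** Our first theorem applies to arbitrary learners and sample sizes.

**Theorem 4.1.** *Let $m\ge2$ and $k\ge1$. Under (A1) and (A2),*
$$\Delta\ \le\ B:=(m-1)\sum_{t=1}^k m^{k-t}\gamma_t\ \le\ (m^k-1)\,\gamma .$$
*Conversely, take any $\gamma_1,\dots,\gamma_k\ge0$ with $B\le1$. Some learner satisfies (A1) and (A2), has exactly these standalone advantages, and admits an attack with true positive rate $B$ and no false positives.*

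*Proof Sketch.* Targets whose membership is already exposed can contribute a negative gap at time $t$, which hides new leakage about other targets. Each of the $m-1$ score thresholds can hide as much as has leaked so far. The full proof is in Appendix A. ∎

In particular, $k$ updates can reveal membership with certainty through 0/1 losses, while the loss of each single model gives advantage at most $1/(2^k-1)$.

**Retrained classifiers.** The extremal learner in Theorem 4.1 memorizes its data, so we next consider regular learners with 0/1 loss. We take the initial dataset to be much larger than the updates. Fix $a$ and $k$, let the update sizes satisfy $n_t/N\to\beta_t>0$ as $N\to\infty$, and define
$$\mathrm{Gain}(\varphi)=\lim_{N\to\infty}\lim_{n_0\to\infty}\frac{\mathrm{Adv}(\varphi)}{\gamma},\qquad R=\lim_{N\to\infty}\lim_{n_0\to\infty}\frac{\Delta}{\gamma}.$$
The next two theorems do not assume (A2).

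**Theorem 4.2.** *For every regular learner these limits exist. They do not depend on the loss, the data distribution or the dimension. Moreover:*

*(a) If all $\beta_t$ are equal, then for an absolute constant $C$,*
$$\mathrm{Gain}(\mathrm{RunDiff})=G_{L-1}\ \le\ R\ \le\ G_{L-1}+C .$$
*In particular, $R=\frac1\pi\ln L+O(1)$.*

*(b) If all $\beta_t$ are equal and $a=1$, then $R=\mathrm{Gain}(\mathrm{AllAny})=2(1-q_k)$.*

*(c) Always $R\le k-a+1$. For every $j\ge1$, the supremum of $R$ over all $a,k,\beta$ with $k-a+1=j$ is $j$.*

*Proof Sketch.* Only targets near the decision boundary contribute. Their rescaled margins follow a random walk, and membership adds a small jump at time $a$. An attack's gain is then the expected signed number of pivotal bits from time $a$ onward. Sparre Andersen's theorem evaluates this number for both attacks. For the upper bound in (a), we embed the walk in Brownian motion and reveal the nearest zero on each side of the insertion. The full proof is in Appendix B. ∎

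| $L$ or $k$ | 1 | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| RunDiff, $G_{L-1}$ | 1 | 1.25 | 1.39 | 1.56 | 1.79 | $\infty$ |
| AllAny, $2(1-q_k)$ | 1 | 1.25 | 1.38 | 1.51 | 1.65 | 2 |

*Table 1: Gain over the best standalone attack on 0/1 loss.*

With equal updates, additional earlier models alone give no gain, and additional later models alone give a factor below $2$. Together they give an unbounded factor.

**Updates of any size.** For Gaussian data we can remove the large-update limit.

**Theorem 4.3.** *Let $z\sim\mathcal N(\mu,I_d)$ with $d\ge3$, let $w_t$ be the mean of $D_0\cup\dots\cup D_t$, and let every update have size $b\ge1$. For 0/1 loss,*
$$\lim_{n_0\to\infty}\frac\Delta\gamma=\frac1\pi\ln_+\frac{Lb}{b+d}+O(1),$$
*where the error is bounded by an absolute constant. The same formula holds with $\mathrm{Adv}(\mathrm{RunDiff})$ in place of $\Delta$.*

The proof is in Appendix C. The case $L=1$ shows that the two models adjacent to the insertion give only a bounded ratio.

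## 5 Conclusions

The fact that updates do not help an attacker with 0/1 losses is specific to a single update. With more updates, the gain is exponential in the worst case. For regular learners it is logarithmic with equal updates, and can be linear in the number of models trained on the target with unequal ones. An audit that examines each version separately can therefore miss most of the leakage.

Theorems 4.2 and 4.3 compare advantages that both tend to zero as $n_0$ grows, and they concern a specified update $a$. The additive constant in Theorem 4.2(a) and the optimal gain for an unknown insertion time remain open.

## A Proof of Theorem 4.1

**Upper bound.** Let $P_t,Q_t$ be the laws of $(S_0,\dots,S_t)$, and let $\Delta_t=\mathrm{TV}(P_t,Q_t)$. By (A1), $\Delta_0=0$.

Fix $t\ge1$ and let $M=\min(P_{t-1},Q_{t-1})$. Then $P_{t-1}=M+P'$ and $Q_{t-1}=M+Q'$, where $P'$ and $Q'$ are nonnegative measures of mass $\Delta_{t-1}$. For $h$ in the support of $M$, set
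$$d_j(h)=P(S_t\ge j\mid h)-Q(S_t\ge j\mid h).$$
We have $d_0=d_m=0$, and $d_j\ge0$ by (A2). The distance between the two conditional laws of $S_t$ is therefore
$$\tfrac12\sum_{j=0}^{m-1}|d_j-d_{j+1}|\le\sum_{j=1}^{m-1}d_j .$$
The parts $P'$ and $Q'$ change the difference in probability of any event by at most $\Delta_{t-1}$. Hence
$$\Delta_t\le\Delta_{t-1}+\sum_{j=1}^{m-1}\int d_j\,dM .$$
Applying the same decomposition to the event $\{S_t\ge j\}$ gives
$$\gamma_t\ge P(S_t\ge j)-Q(S_t\ge j)\ge\int d_j\,dM-\Delta_{t-1}.$$
Together these give $\Delta_t\le m\Delta_{t-1}+(m-1)\gamma_t$. Induction yields $\Delta_k\le B$.

**Sharpness.** Put $\delta_0=0$, $c_t=\delta_{t-1}+\gamma_t$ and $\delta_t=\delta_{t-1}+(m-1)c_t$. Then $\delta_k=B$.

Give the target a type, independently of membership. For $1\le t\le k$ and $0\le i\le m-2$, type $(t,i)$ has probability $c_t$ and the following scores.

| | $S_0,\dots,S_{t-2}$ | $S_{t-1}$ | $S_t$ | $S_{t+1},\dots,S_k$ |
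|---|---|---|---|---|
| IN | $m-1$ | $i$ | $i+1$ | $0$ |
| OUT | $m-1$ | $i$ | $i$ | $m-1$ |

With the remaining probability $1-B$, all scores equal $m-1$ in both cases.

Assumption (A1) is immediate. The first score below $m-1$ identifies the type, and the next score reveals membership. This gives an attack with true positive rate $B$ and no false positives.

It also shows that a history possible under both laws has one of two forms. If all its entries are $m-1$, the next score has the same law under IN and OUT. If only its last entry $i$ is smaller, the next score is $i+1$ under IN and $i$ under OUT. Thus (A2) holds.

Let $e_j$ be the unit mass at $j$. Types with first coordinate below $t$ have total probability $\delta_{t-1}$. The two laws of $S_t$ therefore differ by
$$\delta_{t-1}(e_0-e_{m-1})+c_t\sum_{i=0}^{m-2}(e_{i+1}-e_i)=\gamma_t(e_{m-1}-e_0).$$
So the standalone advantage is exactly $\gamma_t$.

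To realize these laws, take $a=1$, draw examples uniformly from $[0,1]$, and divide the interval into types. Each updated model uses the IN row on points of $D_1$ and the OUT row elsewhere. The rows agree at time $0$, so $f_0$ does not depend on $D_1$. ∎

**Strict inequalities.** The factor $m^k-1$ cannot be improved by requiring full support and strict inequalities in (A2) for $1\le j\le m-1$. On histories not reached by both laws, extend the conditional laws so that they agree. Mix the IN and OUT conditionals, with weight $\eta$, with two fixed, strictly ordered laws of full support. Mix the law of $S_0$ with the uniform law in the same way. As $\eta\to0$, all advantages converge to those above.

## B Proof of Theorem 4.2

Lemma B.1 reduces the problem to a Gaussian walk, and Lemma B.2 evaluates RunDiff. Lemmas B.3 and B.4 bound all attacks. From here on, $x$ and $y$ denote real numbers.

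### B.1 Reduction to a Random Walk

Fix an attack $\varphi$. For $W\in\mathbb R^{k+1}$, let $s(W)=(\mathbf 1\{W_t>0\})_{t=0}^k$, and let $x+W$ denote $W$ with $x$ added to every coordinate. Define
$$J(W,W')=\int_{\mathbb R}\big[\varphi(s(x+W))-\varphi(s(x+W'))\big]\,dx .$$
The integrand has compact support. Let $\Pi_t(W)$ be the change in $\varphi$ when bit $t$ of $s(W-W_t)$ is switched from $0$ to $1$, and let $\chi=(\mathbf 1\{t\ge a\})_t$.

Adding $\delta\chi$ to $W$ changes bit $t\ge a$ only for $x$ in an interval of length $|\delta|$ with endpoint $-W_t$. If $|\delta|$ is smaller than every spacing $|W_i-W_j|$, $i\neq j$, the other bits on that interval are those of $s(W-W_t)$. Hence
$$|J(W+\delta\chi,W)|\le k|\delta|,\qquad J(W+\delta\chi,W)=\delta\sum_{t\ge a}\Pi_t(W)\quad\text{if }|\delta|<\min_{i\ne j}|W_i-W_j| .\tag{1}$$

**Lemma B.1.** *Let $W_0=0$, and let the steps $W_t-W_{t-1}\sim\mathcal N(0,\beta_t)$ be independent. For every regular learner,*
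$$\mathrm{Gain}(\varphi)=\sum_{t=a}^k\mathbb E\,\Pi_t(W),\qquad R=\max_\varphi\mathrm{Gain}(\varphi).$$

*Proof.* Write $n=n_0$. Draw the datasets and the target $z$ independently. This is the OUT experiment. Replacing the first point of $D_a$ by $z$ gives the IN experiment. Take $D_0$ to be the first $n$ terms of one infinite i.i.d. sequence.

*Step 1: linearization.* Fix the update sizes. Strong convexity and compact support keep all minimizers in a fixed ball. Let $F_n$ be the average loss on $D_0$, and let $\bar H\succeq\lambda I$ be the average of its Hessian along the segment from $w_0$ to $w_t$. The optimality conditions give
$$n(w_t-w_0)=-\bar H^{-1}\sum_{z'\in D_1\cup\dots\cup D_t}\nabla\ell(w_t,z').$$
So $n\|w_t-w_0\|$ is bounded by a constant independent of $n$.

Also $\|w_0-w_*\|\le\|\nabla F_n(w_*)\|/\lambda$. Thus $w_0\to w_*$ almost surely. By Hoeffding's inequality, the event $E_n=\{\|w_0-w_*\|\le\|w_*\|/2\}$ has probability $1-o(1/n)$. The uniform law of large numbers gives $\bar H\to H$. Therefore, almost surely and uniformly in the update points,
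$$n(w_t-w_0)-\sum_{z'\in D_1\cup\dots\cup D_t}\psi(z')\to0 .$$

*Step 2: the limit $n\to\infty$.* Let $e=w_*/\|w_*\|$ and write $z=\zeta+ue$ with $\zeta\perp e$. On $E_n$, change variables from $u$ to $x=n\langle w_0,z\rangle$. This gives
$$n\,\mathrm{Adv}(\varphi)=\mathbb E\left[\frac{\mathbf 1_{E_n}}{\langle w_0,e\rangle}\iint p(z)\big(\varphi(S^{\rm in})-\varphi(S^{\rm out})\big)\,dx\,d\zeta\right]+o(1).$$
The integrand is uniformly bounded. By Step 1, it vanishes outside a fixed bounded set of pairs $(x,\zeta)$, since for large $|x|$ every bit has the sign of $x$.

For fixed $(x,\zeta)$ we have $z\to\zeta$. When $p(\zeta)>0$, we also have $n\langle w_t,z\rangle\to x+W_t^{\rm in}$ or $x+W_t^{\rm out}$, respectively. Here
$$W_t^{\rm out}=\sum_{z'\in D_1\cup\dots\cup D_t}\langle\zeta,\psi(z')\rangle,$$
and $W^{\rm in}$ is the same sum with the first point of $D_a$ replaced by $\zeta$. The bits converge for almost every $x$. Dominated convergence gives
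$$\lim_{n\to\infty} n\,\mathrm{Adv}(\varphi)=\frac1{\|w_*\|}\int_{w_*^\perp}p(\zeta)\,\mathbb E J(W^{\rm in},W^{\rm out})\,d\zeta .\tag{2}$$

*Step 3: the limit $N\to\infty$.* Fix $\zeta\ne0$, and let $W^\circ$ be the walk with the replaced point omitted. Then $W^{\rm in}=W^\circ+r\chi$ and $W^{\rm out}=W^\circ+\xi\chi$. Here $r=\langle\zeta,\psi(\zeta)\rangle$, while $\xi$ is bounded, has mean zero, and is independent of $W^\circ$. We have
$$J(W^{\rm in},W^{\rm out})=J(W^\circ+r\chi,W^\circ)-J(W^\circ+\xi\chi,W^\circ).$$
By the central limit theorem, $W^\circ/\sqrt N$ converges in law to a positive multiple of $W$. So the smallest spacing of $W^\circ$ tends to infinity in probability. Each $\Pi_t$ depends only on the order of the coordinates, so (1) gives
$$\mathbb EJ(W^{\rm in},W^{\rm out})\to r\sum_{t\ge a}\mathbb E\,\Pi_t(W).$$
The bound in (1) lets us integrate over $\zeta$. Thus (2) converges to $\frac{\Gamma}{\|w_*\|}\sum_{t\ge a}\mathbb E\,\Pi_t(W)$.

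For $\varphi(S)=S_t$ the sum is $\mathbf 1\{t\ge a\}$. So $n\gamma$ has iterated limit $\Gamma/\|w_*\|>0$, which proves the formula for the gain. Finally, $\Delta$ is a maximum over finitely many deterministic attacks, and this maximum commutes with both limits. ∎

When the $\beta_t$ are equal, we rescale them to $1$.

### B.2 The Gain of RunDiff

**Lemma B.2.** *For equal updates, $\mathrm{Gain}(\mathrm{RunDiff})=G_{L-1}$.*

*Proof.* Complementing all bits complements the output of RunDiff, so $\Pi_t(-W)=\Pi_t(W)$. We may therefore restrict to the event that bit $a-1$ of $s(W-W_t)$ is $1$, and double the result.

On this event, RunDiff outputs $1$ exactly when bits $a,\dots,a+U-1$ are all $1$. So $\Pi_{a+i}=1$ if $i<U$ and the other bits in this range are $1$, and $\Pi_{a+i}=0$ otherwise.

Seen from time $t=a+i$, the past and the future of $W$ are independent symmetric walks. For $U=u<L$, we need exactly $u+i$ consecutive ones before $t$, and at least $u-1-i$ after $t$. For $u=L$, "exactly" becomes "at least". Sparre Andersen's theorem gives
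$$\tfrac12\mathrm{Gain}=\sum_{u=1}^{L}\sum_{i=0}^{u-1}q_{u+i}\,q_{u-1-i}-\sum_{u=1}^{L-1}\sum_{i=0}^{u-1}q_{u+i+1}\,q_{u-1-i}.$$
Since $\sum_jq_jx^j=(1-x)^{-1/2}$, we have $\sum_{j=0}^nq_jq_{n-j}=1$ for all $n$. The first inner sum is half of this convolution at $n=2u-1$, so it equals $\frac12$. The second is half of the convolution at $n=2u$ without its middle term, so it equals $\frac12(1-q_u^2)$. Hence
$$\mathrm{Gain}=L-\sum_{u=1}^{L-1}(1-q_u^2)=G_{L-1}.\qquad∎$$

### B.3 A Bound on All Attacks

In this subsection, $C$ and all implied constants are absolute. Write
$$\dot h_x(v)=\partial_xh_x(v)=h_x(v)\,\frac{1-x^2/v}{x}.$$

**Lemma B.3.** *For $0<\alpha<\alpha'$, let $K(u,v)=\int_\alpha^{\alpha'}h_x(u)\dot h_x(v)\,dx$. Then $\iint K=0$, and*
$$\iint|K|\,du\,dv\le\frac2\pi\ln\frac{\alpha'}\alpha+C.$$

*Proof.* The first claim holds because $\int\dot h_x(v)\,dv=0$.

For the second, first integrate over all $x>0$. With $c=uv/(u+v)$, we have $\int_0^\infty xe^{-x^2/(2c)}dx=c$ and $\int_0^\infty x^3e^{-x^2/(2c)}dx=2c^2$. Therefore
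$$K_\infty(u,v):=\int_0^\infty h_x(u)\dot h_x(v)\,dx=\frac{c-2c^2/v}{2\pi(uv)^{3/2}}=\frac{v-u}{2\pi\sqrt{uv}\,(u+v)^2}.$$
Let $E=\{(u,v):\alpha\le\sqrt{u+v}\le\alpha'\}$. Substituting $u=st$ and $v=s(1-t)$ gives
$$\iint_E|K_\infty|=\frac1{2\pi}\int_{\alpha^2}^{\alpha'^2}\frac{ds}s\int_0^1\frac{|1-2t|}{\sqrt{t(1-t)}}\,dt=\frac2\pi\ln\frac{\alpha'}\alpha .$$

It remains to compare $K$ with $\mathbf 1_EK_\infty$. Let $Z,Z'$ be independent standard normals, and put $\rho=(Z^{-2}+Z'^{-2})^{1/2}$. Since $h_x$ is the density of $x^2/Z^2$,
$$\iint|K-\mathbf 1_EK_\infty|\le\mathbb E\left[|1-Z'^2|\int_0^\infty\big|\mathbf 1_{[\alpha,\alpha']}(x)-\mathbf 1_{[\alpha,\alpha']}(\rho x)\big|\frac{dx}x\right]\le2\,\mathbb E\big[|1-Z'^2|\,|\ln\rho|\big].$$
The last expectation is a finite absolute constant. ∎

The next lemma allows a jump of any size, which Theorem 4.3 needs. Let $W$ have standard normal steps. For $\theta>0$ and $0\le\omega\le1$, let $W'$ have the same steps, except that step $a$ has law $\mathcal N(\theta,\omega)$. Put $T_{\theta,\omega}(\varphi)=\mathbb EJ(W',W)$.

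**Lemma B.4.** *Every attack satisfies*
$$T_{\theta,\omega}(\varphi)\le\frac\theta\pi\ln_+\frac{L}{1+\theta^2}+C(\theta+1-\omega).$$
*RunDiff also satisfies the reverse inequality with $-C$ in place of $C$.*

*Proof.* Let $B^-$ and $B^+$ be independent Brownian motions started at $x$ and $y$. Let $F(x,y)$ be the expectation of $\varphi$ on the bits
$$S_{a-1-j}=\mathbf 1\{B^-_j>0\}\quad(0\le j\le a-1),\qquad S_{a+j}=\mathbf 1\{B_j^+>0\}\quad(0\le j\le k-a).$$
Let $\kappa$ be the signed measure $\mathcal N(\theta,\omega)-\mathcal N(0,1)$. It has total mass $0$ and first moment $\theta$. Translating the variable in $J$ by $W_{a-1}$ gives
$$T_{\theta,\omega}(\varphi)=\int\left[\int F(x,x+\xi)\,\kappa(d\xi)\right]dx .\tag{3}$$

*Step 1: smoothness.* Until it first hits zero, a Brownian motion keeps its initial sign. Afterwards it evolves independently of its starting point. So on each open quadrant,
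$$F(x,y)=\iint\Phi(u,v)\,h_{|x|}(u)\,h_{|y|}(v)\,du\,dv ,$$
where $\Phi$ takes values in $[0,1]$ and depends only on $\varphi$ and the quadrant. Moreover, $\Phi$ is constant in $u$ for $u\ge a$, and constant in $v$ for $v\ge k-a+1$.

By scaling, $\int|\partial_x^jh_x|\le C/x^j$ for $j=1,2$. Hence $|\partial_y^jF|\le C/|y|^j$. Let $g(x)=\partial_yF(x,y)|_{y=x}$. For all $x\ne0$ and all $\xi$,
$$|F(x,x+\xi)-F(x,x)-\xi g(x)|\le C\xi^2/x^2.\tag{4}$$
For $|\xi|\le|x|/2$ this is Taylor's theorem. Otherwise it follows from $0\le F\le1$ and $|g(x)|\le C/|x|$.

*Step 2: the main term.* Scaling also gives $\sup_v|\dot h_x(v)|\le C/x^3$. Since $\int\dot h_x=0$, we may subtract the eventual value of $\Phi$ when differentiating. This yields
$$|\partial_yF|\le C(k-a+1)/|y|^3,\qquad|\partial_xF|\le Ca/|x|^3 .$$
In particular, $I(\alpha)=\int_{|x|>\alpha}g(x)\,dx$ converges absolutely for $\alpha>0$.

We claim that $|I(\alpha)|\le C$ for $\alpha\ge\sqrt L$. If $L=k-a+1$, integrate the first bound. If $L=a$, write $g(x)=\frac d{dx}[F(x,x)]-(\partial_xF)(x,x)$, and use $0\le F\le1$ together with the second bound.

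A kernel $K$ with integral zero satisfies $|\iint\Phi K|\le\frac12\iint|K|$. Applying Lemma B.3 on each half-line gives
$$|I(\alpha)-I(\alpha')|\le\frac2\pi\ln\frac{\alpha'}\alpha+C\qquad(\alpha<\alpha').\tag{5}$$
Together with the claim, this shows that for all $\alpha>0$,
$$|I(\alpha)|\le\frac1\pi\ln_+\frac L{\alpha^2}+C.\tag{6}$$

*Step 3: the error.* Take $\alpha=\sqrt{1+\theta^2}$. In (3), use $|F|\le1$ for $|x|\le\alpha$, and use (4) for $|x|>\alpha$. We obtain
$$|T_{\theta,\omega}(\varphi)-\theta I(\alpha)|\le C\int\Big(\alpha+\frac{\xi^2}\alpha\Big)\,|\kappa|(d\xi)\le C'(\theta+1-\omega).\tag{7}$$
To check the last inequality, suppose first that $\theta+1-\omega\ge\frac12$. The integral is then at most $2\alpha+(\theta^2+2)/\alpha\le4\alpha\le12(\theta+1-\omega)$. Otherwise $\theta<\frac12$ and $\omega>\frac12$. On this range, the derivatives of the Gaussian density in its mean and variance have bounded absolute integrals against $1+\xi^2$. Integrating along the segment from $(0,1)$ to $(\theta,\omega)$ gives the inequality.

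Now (6) and (7) prove the upper bound.

*Step 4: RunDiff.* By (1), dominated convergence and Lemma B.1, every attack satisfies
$$\lim_{\theta\to0}T_{\theta,1}(\varphi)/\theta=\mathrm{Gain}(\varphi).\tag{8}$$
For RunDiff, Lemma B.2 and (7) therefore give $I(1)=\frac1\pi\ln L+O(1)$. By (5), $I(\alpha)\ge\frac1\pi\ln(L/\alpha^2)-C$ for $\alpha\ge1$. By (6), $I(\alpha)\ge-C$ for $\alpha^2\ge L$. Substituting these bounds in (7) proves the lower bound. ∎

### B.4 Completing the Proof

**Part (a).** Lemma B.2 gives the gain of RunDiff. Lemma B.4 and (8) give $R\le\frac1\pi\ln L+C\le G_{L-1}+C'$.

**Part (b).** As $x$ increases, the bits of $s(x+W)$ turn on one at a time. Hence $\sum_{t=0}^k\Pi_t(W)=\varphi(1,\dots,1)-\varphi(0,\dots,0)$. Let $Y=(\mathbf 1\{W_t>0\})_{t=1}^k$, so that $\Pi_0(W)=\varphi(1,Y)-\varphi(0,Y)$. For $a=1$, Lemma B.1 gives
$$\mathrm{Gain}(\varphi)=\mathbb E\big[\varphi(1,\dots,1)-\varphi(1,Y)\big]+\mathbb E\big[\varphi(0,Y)-\varphi(0,\dots,0)\big].$$
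The first term is at most $\Pr[Y\neq(1,\dots,1)]=1-q_k$. The second is at most $\Pr[Y\ne(0,\dots,0)]=1-q_k$. AllAny attains both bounds.

**Part (c).** The upper bound follows from $\Pi_t\le1$.

For the lower bound, fix an integer $M\ge1$, and take $a=jM+1$ and $k=a+j-1$. List the indices as $t_0,\dots,t_k$ in the following order. Start with $t_0=a-1$. Then, $j$ times, append the nearest unused index on the right, followed by the $M$ nearest unused indices on the left, moving outward.

Every initial part of the list is an interval. So for $i\ge1$, a single step of the walk joins $t_i$ to the indices listed before it. Give that step variance $\Lambda^i$, and let $\varepsilon_i$ be its sign when traversed toward $t_i$. These signs are independent and uniform.

As $\Lambda\to\infty$, with probability tending to one, every step exceeds in magnitude the total magnitude of the steps listed before it. On this event, $W_{t_l}-W_{t_i}$ has sign $-\varepsilon_i$ for $l<i$, and sign $\varepsilon_l$ for $l>i$.

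Consider the attack that finds the first listed bit differing from $S_{t_0}$. If this bit has index at least $a$, the attack outputs it. In all other cases it outputs $S_{t_0}$.

Fix $t_i\ge a$. On the event above, the bits of $s(W-W_{t_i})$ listed before $t_i$ share a value $c$. Setting bit $t_i$ to $1-c$ makes the output $1-c$, so $\Pi_{t_i}\ge0$. Setting it to $c$ makes the output $c$ whenever one of the next $M$ listed bits differs from $c$, and then $\Pi_{t_i}=1$. Therefore $\mathbb E\,\Pi_{t_i}\ge1-2^{-M}-o(1)$.

Summing over the $j$ such indices gives $R\ge j(1-2^{-M})-o(1)$. Let $\Lambda\to\infty$ and then $M\to\infty$. ∎

## C Proof of Theorem 4.3

Write $n=n_0$. Condition on the target $z$, and put $r=\|z\|$ and $\nu=\langle\mu,z\rangle/r$. Then $S_t=\mathbf 1\{X_t>0\}$, where
$$X_t=\sum_{z'\in D_0\cup\dots\cup D_t}\langle z',z\rangle/r .$$
The target contributes $r$ to this sum if it is present. Every other point contributes an independent $\mathcal N(\nu,1)$ variable. In particular, $X_0\sim\mathcal N(n\nu,n)$.

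Let $A(x,\nu,r)$ be the advantage of $\varphi$ given $r$, $\nu$ and $X_0=x$. It does not depend on $n$, and it is continuous in $\nu$. Let $Y$ be a sum of $kb$ independent absolute values of standard normals. If $|x|$ exceeds the total movement of both walks, the two bit strings agree. So for $|\nu|\le\|\mu\|$,
$$|A(x,\nu,r)|\le\Pr\big[\,|x|\le r+kb\|\mu\|+Y\,\big].\tag{9}$$
The integral of this bound over $x$ is $2r$ plus a constant. Rescaling by $\sqrt b$ gives
$$\int A(x,0,r)\,dx=\sqrt b\;T_{r/\sqrt b,\;1-1/b}(\varphi).$$

**The limit.** Let $\mathbb E_r$ denote expectation when $r$ is the norm of a standard normal vector in $\mathbb R^d$. We claim that
$$\lim_{n\to\infty}\frac{\mathrm{Adv}(\varphi)}\gamma=\frac{\mathbb E_r\big[\sqrt b\;T_{r/\sqrt b,\;1-1/b}(\varphi)\big]}{\mathbb E_r[r]}.\tag{10}$$

If $\mu=0$, then $\nu=0$. By (9) and dominated convergence, $\sqrt{2\pi n}\,\mathrm{Adv}(\varphi)\to\mathbb E_r\int A(x,0,r)\,dx$.

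If $\mu\ne0$, the pair $(r,\nu)$ has density
$$f(r,\nu)\propto r^{d-1}e^{-r^2/2+r\nu}\big(1-\nu^2/\|\mu\|^2\big)^{(d-3)/2}\,\mathbf 1\{|\nu|<\|\mu\|\}.$$
For fixed $x$, substitute $\nu=(x+\sqrt n\,u)/n$. This gives
$$n\,\mathrm{Adv}(\varphi)=\iiint f(r,\nu)\,\frac{e^{-u^2/2}}{\sqrt{2\pi}}\,A(x,\nu,r)\,du\,dx\,dr\ \longrightarrow\ \iint f(r,0)\,A(x,0,r)\,dx\,dr .$$
Dominated convergence applies by (9), because for $d\ge3$ the density $f$ is at most a constant times $r^{d-1}e^{-r^2/2+r\|\mu\|}$. Also $f(r,0)\propto r^{d-1}e^{-r^2/2}$, which is the density used in $\mathbb E_r$.

In both cases the attack $\varphi(S)=S_t$ has $\int A(x,0,r)\,dx=r\,\mathbf 1\{t\ge a\}$. This identifies the rescaled limit of $\gamma$ and proves (10). Maximizing over the finitely many deterministic attacks shows that $\Delta/\gamma$ also converges.

**The estimate.** By Lemma B.4, the numerator in (10) is at most
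$$\frac1\pi\,\mathbb E_r\Big[r\ln_+\frac{Lb}{b+r^2}\Big]+C\,\mathbb E_r[r+1].$$
For RunDiff it is at least the same expression with $-C$ in place of $C$.

Replacing $r^2$ by $d$ changes the logarithm by at most $|\ln(r^2/d)|$. The inequality $t|\ln t|\le1+t^2$ gives $\mathbb E_r[r\,|\ln(r^2/d)|]\le4\sqrt d$. Hölder's inequality gives
$$\mathbb E_r[r]\ge\frac{(\mathbb E_r[r^2])^{3/2}}{(\mathbb E_r[r^4])^{1/2}}=\frac d{\sqrt{d+2}}\ge\sqrt{d/3}.$$
After division by $\mathbb E_r[r]$, all error terms are therefore bounded by an absolute constant. This proves the formula both for the optimal attack and for RunDiff. ∎
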